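# A Short Proof of the Error Bound for Outlier-Robust PCA-like Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Yang & Xu (2015), which bounds the subspace error of PCA-like algorithms inside an iterative reweighting scheme. The setting is theirs: a sub-Gaussian spiked model with $\log p\le n$, fewer than half of the samples corrupted, and a solver whose feasible set lies in the Fantope. Bernstein's inequality is the only concentration result we use, and no uniform convergence of trimmed variances is needed. The resulting bound is sharper, and it implies the published one whenever the solver's sparsity parameter satisfies $\gamma\ge2$. In the remaining case, where all outputs are diagonal, the published bound can fail, while ours still holds. For $\gamma\geq 2$, the same lemmas give the published bound for the final output.

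## 1. Introduction

Principal component analysis and its sparse and non-negative variants can all be ruined by a single corrupted sample. HR-PCA (Xu et al., 2013) and DHR-PCA (Feng et al., 2012) protect standard PCA by alternately computing a subspace and discounting the points that are large along it. Yang & Xu (2015) extended this scheme to a broad class of solvers. Their main result, Theorem 1, says that some iterate is close to the true projection matrix. Their Theorem 2 transfers this guarantee to the final output.

The established analysis of such schemes, laid out by Feng et al. (2012, Section 5), has three parts: 1) a counting argument finds a stage at which the outliers contribute little; 2) trimmed second moments of the signal are shown to converge uniformly over all directions; 3) the noise and its interaction with the signal are bounded separately. The bound of Yang & Xu contains matching terms: $(d\log^3n/n)^{1/4}$ for the second part, and $p/n$ or $\gamma d\|A\|_2$ for the third.

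Later work on the first part has sharpened the analysis of multiplicative filters (Hopkins et al., 2020; Zhu et al., 2020). Jambulapati et al. (2020) and Diakonikolas et al. (2023) obtained near-optimal robust PCA at small corruption levels. These two papers study different algorithms and rely on a stability condition, which again controls reweighted samples in every direction.

This paper removes the second and third parts. The trimmed variance has to be bounded from below only along the true subspace, which is not random, so a single scalar average suffices. Reflecting the noise eliminates all signal–noise cross terms at the cost of a factor of two. That factor is recovered by letting the threshold in the counting argument decrease as authentic weight is lost.

Several ingredients are borrowed. The counting argument refines Theorem 5 of Feng et al. (2012). Comparing an iterate with the true solution through the weighted covariance goes back to Xu et al. (2013); see also the certificate lemma of Diakonikolas et al. (2023). Writing a trimmed mean through a capped variable is the device of Rockafellar & Uryasev (2000). The curvature inequality and the treatment of the $\ell_1$ penalty come from Vu et al. (2013). All of these steps are proved below. We have not consulted the supplementary material of Yang & Xu, so our comparison rests on their statements and on the analysis their framework extends. We do not treat their results on expressed variance.

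**Notation.** We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\|M\|_1$ and $\|M\|_\infty$ for the entrywise norms. The number of nonzero entries is $\|M\|_0$. Further, $\langle M,N\rangle=\operatorname{tr}(M^\top N)$ and $[x]_+=\max\{x,0\}$. "With high probability" means with probability at least $1-cp^{-10}$.

## 2. Algorithms

This section recalls the model and the algorithm of Yang & Xu (2015).

### 2.1. Problem Setup

We observe $y_1,\dots,y_n\in\mathbb R^p$, where $p\ge2$ and $\log p\le n$. Of these, $t$ are independent copies $z_1,\dots,z_t$ of $z=Ax+g$. The rest are arbitrary and may depend on the $z_i$. The outlier fraction is $\rho=(n-t)/n<1/2$.

The noise $g\sim\mathcal N(0,I_p)$ is independent of the signal $x\in\mathbb R^d$. The signal has mean zero and covariance $I_d$, and $\Pr(|v^\top x|\ge y)\le\exp(1-y^2/\theta)$ for all unit vectors $v$ and all $y>0$. Constants depend only on $\theta$. This is how "universal" must be read in the original statement, since a signal that is negligible outside an event of probability $n^{-2}$ cannot be estimated.

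Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, padded with zeros, and fix $k\le d$. Let $\Pi$ be the projection onto the top $k$ eigenvectors of $\Sigma=AA^\top+I_p$, and suppose $\|\Pi\|_0\le\beta^2$. We put
$$a=\|A\|_2,\qquad L=a^2+1,\qquad \delta=\sigma_k^2-\sigma_{k+1}^2>0,\qquad H=\langle AA^\top,\Pi\rangle\le ka^2 .$$

### 2.2. General Formulation of PCA-like Algorithms

A PCA-like algorithm approximately maximizes $\langle\hat\Sigma,X\rangle-\mu\|X\|_1$, where $\mu\ge0$, over a subset of the Fantope
$$\mathcal F(k)=\{X:0\preceq X\preceq I_p,\ \operatorname{tr}X=k\}.$$

**Definition 1.** *The algorithm is $(\eta,\gamma)$-workable, with $0\le\eta\le1$, if its output $X\in\mathcal F(k)$ satisfies $\|X\|_0\le\gamma^2$ and*
$$\langle\hat\Sigma,X\rangle-\mu\|X\|_1\ge(1-\eta)\big[\langle\hat\Sigma,\Pi\rangle-\mu\|\Pi\|_1\big].$$

If these conditions hold only with high probability, we work on the event that they hold at every call. Note that $\gamma^2\ge k$, because $X$ has at least $k$ nonzero diagonal entries.

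### 2.3. Outlier-Robust PCA-like Algorithm

**Algorithm 1.** Start with all weights $\alpha_i=1$. For $s=0,1,\dots,T$, where $T\ge n-1$:

1. Apply the solver to $\hat\Sigma=\frac1n\sum_i\alpha_iy_iy_i^\top$ and call the result $X_s$.
2. Give point $i$ the score $y_i^\top X_sy_i$. Let $M_s$ be the largest score among points of positive weight.
3. Multiply each $\alpha_i$ by $1-y_i^\top X_sy_i/M_s$. Stop if $M_s=0$ or if no positive weight remains.

The output $X^*$ is an iterate that maximizes $\overline V_{\hat t}(X)$, the mean of the $\hat t$ smallest scores $y_i^\top Xy_i$.

## 3. Theoretical Guarantees

The bounds involve the tail weight function of Xu et al. (2013).

**Definition 2.** *For a unit vector $v$ and $\pi\in[0,1)$, let $\xi=(v^\top x)^2$ and $q=\min\{y\ge0:\Pr(\xi\le y)\ge\pi\}$. Set*
$$\mathcal V_v(\pi)=\mathbb E[\xi\mathbf 1_{\xi<q}]+(\pi-\Pr(\xi<q))\,q=\mathbb E\min\{\xi,q\}-(1-\pi)q .$$
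*Set also $\mathcal V_v(1)=1$ and $\mathcal V^-(\pi)=\inf_v\mathcal V_v(\pi)$.*

### 3.1. Upper Bound of Subspace Distance

Let $\epsilon_0=c_0\sqrt{\log p/n}$, $\epsilon_1=c_1\sqrt{p/n}$ and $\zeta=\epsilon_0L$, where $c_0,c_1$ are sufficiently large constants. As in Yang & Xu, define
$$R(\mu)=\begin{cases}8\big(\gamma[\zeta-\mu]_++\mu\beta\big)/\delta,&\mu\ne0,\\[2pt] \min\big\{8\gamma\zeta/\delta,\ 2\sqrt{\epsilon_1kL/\delta}\big\},&\mu=0.\end{cases}$$
We also write
$$b(\kappa)=\kappa+1-\mathcal V^-\Big(1-\frac{\rho}{\kappa(1-\rho)}\Big),\qquad B=\inf_{2\rho<\kappa\le1}b(\kappa)+\epsilon_0 .$$

**Theorem 1.** *In the setting of Section 2, with an $(\eta,\gamma)$-workable solver, with high probability some stage $s<n$ satisfies*
$$\|X_s-\Pi\|_F\le R(\mu)+\sqrt{\frac{k\,[\,2(B+\eta)a^2+4\,]}{\delta}}.\tag{1}$$

**Remark.** The second term depends on $p$ only through $\log p/n$, and it does not involve $\gamma$. For Fantope projection and selection (Vu et al., 2013), we have $\eta=0$ and $\gamma=p$. Taking $\mu=\zeta$ gives $R(\mu)=8\beta\zeta/\delta$, so the bound on $X_s$ can be informative even when $p\gg n$.

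The next result concerns the final output.

**Theorem 2.** *Suppose in addition that $\rho n\le\hat t\le t$. Let $B_2$ be the right side of (1), and let $B_4=c\min\{\sqrt{p/n},\gamma\sqrt{\log p/n}\}$ for a sufficiently large constant $c$. With high probability,*
$$\|X^*-\Pi\|_F^2\le\frac2\delta\Big[\big(\sqrt k\,B_2+kB_4\big)a^2+2k\Big(1-\mathcal V^-\big(\tfrac{\hat t-\rho n}{t}\big)\Big)a^2+3k\Big].$$

To state the published bounds, let $c_2\ge4$ and $c_3\ge0$ be constants, take $c_1\ge4$, and define
$$f(y)=\min\big\{2ya^2+c_1\max\{p/n,1\},\ \ \gamma ya^2+c_2\gamma(da+1)\big\},$$
$$B_0=c_2L,\qquad B_1=b(\kappa)+\epsilon_0+c_3(d\log^3n/n)^{1/4},$$
$$B_3=2-\mathcal V^-\big(\tfrac{\hat t}t\big)-\mathcal V^-\big(\tfrac{\hat t-\rho n}t\big)+c_0(d\log^3n/n)^{1/4}.$$

**Corollary 1** (Theorems 1 and 2 of Yang & Xu). *Let $\gamma\ge2$. In the setting of Theorem 1, with high probability some stage $s<n$ satisfies*
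$$\|X_s-\Pi\|_F\le R(\mu)+\sqrt k\inf_{2\rho<\kappa\le1}\sqrt{\frac{f(B_1)+\eta\beta B_0}{\delta}}.\tag{2}$$
*In the setting of Theorem 2, with $B_2'$ the right side of (2), with high probability*
$$\|X^*-\Pi\|_F\le\sqrt{\frac{2\,[(dB_2'+kB_4)a^2+kf(B_3)]}{\delta}} .$$
*For $\gamma<2$, both bounds hold once $\gamma$ is replaced by $2$ in $f$.*

This is immediate from $f(y)\ge2ya^2+4$, $B_1\ge B$, $\eta\beta B_0\ge2\eta a^2$ and $d\ge\sqrt k$.

### 3.2. Solvers with Diagonal Output

A positive semidefinite matrix with a nonzero off-diagonal entry has at least four nonzero entries. Hence $\gamma<2$ forces every output to be diagonal. The original statement does not exclude this case, but the correction in Corollary 1 is necessary there.

**Proposition 1.** *For every $\gamma\in[1,2)$, there is a sequence of instances with fixed $\theta$ and $n=p\to\infty$ on which, with probability tending to one, (2) fails at every stage, whatever the constants.*

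## 4. Conclusion

We proved the main theorem of Yang & Xu (2015) in a sharper form, and corrected it for solvers with $\gamma<2$. The proof controls the reweighted authentic samples through one capped scalar average, and combines this with a counting argument and the curvature of the Fantope. It uses only the symmetry and the sub-Gaussian tails of the independent noise, apart from its covariance.

## Appendix A. Preliminaries

For weights $\alpha\in[0,1]^t$ on the authentic samples, let
$$S_\alpha=\frac1t\sum_{i\le t}\alpha_iz_iz_i^\top,\qquad w(\alpha)=\frac1t\sum_{i\le t}(1-\alpha_i).$$
Let $S\succeq S_\alpha$ be the unweighted version, and put $E=S-\Sigma$. For $X\in\mathcal F(k)$, let $D(X)=\langle AA^\top,\Pi-X\rangle$, so that
$$\langle S,X\rangle=H-D(X)+k+\langle E,X\rangle.\tag{3}$$

**Concentration.** Bernstein's inequality (Vershynin, 2018, Section 2.8) states that the mean of $t$ i.i.d. variables with sub-exponential norm at most $M$ deviates from its expectation by more than $y$ with probability at most $2\exp(-ct\min\{y^2/M^2,y/M\})$. Since $t>n/2$, for $0<\ell\le n$ the deviation is at most $CM\sqrt{\ell/n}$ except with probability $2\exp(-20\ell)$.

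For unit vectors $u,u'$, the product $(u^\top z)(u'^\top z)$ of two sub-Gaussian variables has sub-exponential norm $O(L)$. Hence $z^\top Xz$ has norm $O(kL)$ for $X\in\mathcal F(k)$. Taking $\ell=\log p$, each of the following holds with high probability.

**(C1)** $\|E\|_\infty\le\zeta/3$, by a union bound over the entries.

**(C2)** For a fixed function $\phi$ with $0\le\phi(z)\le z^\top Xz$ for some fixed $X\in\mathcal F(k)$, we have $|\frac1t\sum_i\phi(z_i)-\mathbb E\phi(z)|\le k\zeta/3$.

The unit sphere of an $m$-dimensional space has a $1/4$-net of size at most $9^m$. The supremum of $|v^\top Ev|$ over that sphere is at most twice its maximum over the net (Vershynin, 2018, Sections 4.2 and 4.4). A union bound gives one more statement.

**(C3)** Let $\log p\le\ell\le n$, and fix subspaces $W_j$ with $\sum_j9^{\dim W_j}\le\exp(10\ell)$. With high probability, $|v^\top Ev|\le CL\sqrt{\ell/n}$ for all unit vectors $v\in\bigcup_jW_j$. In particular, $\|E\|_2\le\epsilon_1L$ if $p\le n$.

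**Lemma 1** (Vu et al., 2013). *For $X\in\mathcal F(k)$, we have $\|X-\Pi\|_F^2\le\min\{2k,\,2D(X)/\delta\}$.*

*Proof.* Let $m=k-\langle X,\Pi\rangle\le k$. Since $\|X\|_F^2\le\operatorname{tr}X=k$, we have $\|X-\Pi\|_F^2\le2m$. In an eigenbasis of $AA^\top$,
$$D(X)=\sum_{j\le k}\sigma_j^2(1-X_{jj})-\sum_{j>k}\sigma_j^2X_{jj}\ge\sigma_k^2m-\sigma_{k+1}^2m=\delta m.\qquad\square$$

## Appendix B. Proof of Theorem 1

The first lemma bounds the variance that the authentic samples retain along $\Pi$. The bound is linear in the lost weight.

**Lemma 2.** *Fix $\varepsilon\in[0,1]$ and a number $V<\mathcal V^-(1-\varepsilon)$. There is a deterministic $q\ge0$ with $q\varepsilon\le1-V$ such that, with high probability, all $\alpha\in[0,1]^t$ satisfy*
$$\langle S_\alpha,\Pi\rangle\ge H\big[V+q(\varepsilon-2w(\alpha))\big]-k\zeta/3 .$$

*Proof.* Let $u_j,v_j$ be the left and right singular vectors of $A$, so that $u_j^\top z=\sigma_jv_j^\top x+u_j^\top g$. By Definition 2, or by monotone convergence if $\varepsilon=0$, there are finite $q_j\ge0$ with
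$$V+q_j\varepsilon\le\mathbb E\min\{(v_j^\top x)^2,q_j\}\le1 .$$
Put $q=\sum_{j\le k}\sigma_j^2q_j/H$, so that $q\varepsilon\le1-V$, and define
$$\phi(z)=\sum_{j\le k}\min\{(u_j^\top z)^2,\ 2\sigma_j^2q_j\}.$$
For real $y,h$ and $Q\ge0$,
$$\min\{(y+h)^2,2Q\}+\min\{(y-h)^2,2Q\}\ge\min\{2y^2+2h^2,2Q\}\ge2\min\{y^2,Q\}.$$
The noise $g$ is symmetric and independent of $x$, so this gives
$$\mathbb E\phi(z)\ge\sum_{j\le k}\sigma_j^2\,\mathbb E\min\{(v_j^\top x)^2,q_j\}\ge H(V+q\varepsilon).$$
Since $0\le\phi(z)\le\min\{z^\top\Pi z,\,2qH\}$, we have
$$\alpha_i\,z_i^\top\Pi z_i\ge\phi(z_i)-2qH(1-\alpha_i).$$
Average over $i$ and apply (C2) to $\phi$. $\square$

The second lemma is deterministic. At stage $s$, let $I_s$ and $O_s$ be the sums of $\alpha_i\,y_i^\top X_sy_i/t$ over the authentic samples and over the outliers. Let $w_s$ and $w_s'$ be the total weights lost by these two groups before stage $s$, divided by $t$.

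**Lemma 3.** *Let $\kappa>0$ and $\varepsilon\in[0,1]$ satisfy $\kappa\varepsilon=\rho/(1-\rho)$. Let $q\ge0$ and $h(w)=\kappa+q(\varepsilon-2w)$. Then some stage $s<n$ has $h(w_s)\ge0$ and $O_s\le h(w_s)I_s$.*

*Proof.* Suppose not. At any stage $s<n$ with $h(w_s)\ge0$, we then have $O_s>h(w_s)I_s\ge0$. Thus $M_s>0$, and the update sets at least one more weight to zero. As $h(0)>0$, there is a first $m\in\{1,\dots,n\}$ at which either $h(w_m)<0$, or all weights vanish and $w_m=1$.

Since $h$ is non-increasing, for $s<m$ we get
$$w'_{s+1}-w'_s=\frac{O_s}{M_s}>h(w_s)\frac{I_s}{M_s}=h(w_s)(w_{s+1}-w_s)\ge\int_{w_s}^{w_{s+1}}[h]_+ .$$
The outliers start with total weight $n-t$, so summing gives
$$\frac{\rho}{1-\rho}\ge w'_m>\int_0^{w_m}[h]_+=\int_0^1[h]_+\ge\int_0^\varepsilon h=\kappa\varepsilon .$$
This is a contradiction. $\square$

**Proof of Theorem 1.** If $B\ge1$, then (1) follows from Lemma 1 and $\delta\le a^2$. So assume $B<1$, which implies $\epsilon_0<1$. By the definition of $B$, we can fix $\kappa\in(2\rho,1]$, $\varepsilon=\rho/(\kappa(1-\rho))<1$ and $V<\mathcal V^-(1-\varepsilon)$ such that
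$$b:=\kappa+1-V\le B-2\epsilon_0/3 .$$
Take $q$ from Lemma 2 and then $s$ from Lemma 3. Let $\alpha$ be the authentic weights at that stage, and write $X=X_s$, $r=\|X-\Pi\|_F$ and $h=h(w_s)$. Note that $0\le h\le\kappa+q\varepsilon\le b<1$.

*Step 1: comparing $X$ with $\Pi$.* We use in turn $S\succeq S_\alpha$, Lemma 3, and workability together with $\hat\Sigma\succeq(1-\rho)S_\alpha$:
$$(1+h)\langle S,X\rangle\ge I_s+O_s=\frac{\langle\hat\Sigma,X\rangle}{1-\rho}\ge(1-\eta)\langle S_\alpha,\Pi\rangle+\frac{\mu(\|X\|_1-\|\Pi\|_1)}{1-\rho}.$$
In the present notation, Lemma 2 reads
$$\langle S_\alpha,\Pi\rangle\ge(1+h)H-(bH+k\zeta/3).$$
Substitute this, divide by $1+h\ge1$, and use (3). The result is
$$D(X)\le(b+\eta)H+k+k\zeta/3+\Gamma,\qquad\Gamma:=\langle E,X\rangle-\mu'(\|X\|_1-\|\Pi\|_1),$$
where $\mu'=\mu/((1-\rho)(1+h))\in[\mu/2,2\mu]$.

Put $K=k[(B+\eta)a^2+2]$. The choice of $b$ gives $(b+\eta)H+k+2k\zeta/3\le K$. Hence, by Lemma 1,
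$$\delta r^2/2\le K+\Gamma-k\zeta/3.\tag{4}$$

*Step 2: bounding $\Gamma$.* This term involves no weights. Let $\Pi_\gamma$ be a fixed matrix nearest to $\Pi$ in Frobenius norm in the compact set $\{Y\in\mathcal F(k):\|Y\|_0\le\gamma^2\}$, which contains $X$. Then $X-\Pi_\gamma$ has Frobenius norm at most $2r$ and at most $2\gamma^2$ nonzero entries. Therefore $\|X-\Pi_\gamma\|_1\le3\gamma r$.

With $\omega=\min\{1,\mu/\zeta\}$, decompose
$$\langle E,X\rangle=\omega\langle E,X-\Pi\rangle+(1-\omega)\langle E,X-\Pi_\gamma\rangle+\langle E,\ \omega\Pi+(1-\omega)\Pi_\gamma\rangle .$$
The third term is at most $k\zeta/3$ by (C2). The second is at most $\gamma[\zeta-\mu]_+r$ by (C1). Also $\omega\|E\|_\infty\le\mu/3\le\mu'$, so the first term and the penalty in $\Gamma$ together are at most
$$\mu'\big(\|X-\Pi\|_1+\|\Pi\|_1-\|X\|_1\big)\le2\mu'\sum_{(i,j):\,\Pi_{ij}\ne0}|X_{ij}-\Pi_{ij}|\le4\mu\beta r .$$
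Thus (4) becomes $\delta r^2/2\le K+(\gamma[\zeta-\mu]_++4\mu\beta)r$, and so
$$r\le\frac{2\gamma[\zeta-\mu]_++8\mu\beta}{\delta}+\sqrt{\frac{2K}\delta}.$$
This proves (1) for $\mu\ne0$, and for the first entry of the minimum defining $R(0)$.

It remains to treat the second entry, so let $\mu=0$. If $p>n$, that entry is at least $2\sqrt k\ge r$. If $p\le n$, then $\Gamma\le k\epsilon_1L$ by (C3), and (4) gives $r\le\sqrt{2k\epsilon_1L/\delta}+\sqrt{2K/\delta}$. $\square$

## Appendix C. Proof of Theorem 2

Let $\ell=\min\{p,\gamma^2\log p\}\ge\log p$, so that $B_4=c\sqrt{\ell/n}$. By Lemma 1 we may assume $B_4<1$. For large $c$, we then have $\ell\le n$ and $\epsilon_0\le B_4/3$.

Let $X_s$ be given by Theorem 1, and let $Y$ be the positive part of the symmetric matrix $\Pi-X_s$. Since $\Pi-X_s\preceq\Pi$, the matrix $Y$ has at most $k$ nonzero eigenvalues, each at most $1$. Hence $\operatorname{tr}Y\le\min\{k,\sqrt kB_2\}$.

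If $\ell=p$, apply (C3) to $\mathbb R^p$. Otherwise apply it to the subspaces spanned by the range of $\Pi$ and $\lfloor\gamma^2\rfloor$ coordinate vectors, or all $p$ of them if $\gamma^2>p$. There are at most $p^{\gamma^2}$ such subspaces, each of dimension at most $2\gamma^2$, and $(81p)^{\gamma^2}\le\exp(10\ell)$. The ranges of $X^*$ and $Y$ each lie in one of them. In both cases, for large $c$,
$$\langle E,X^*+Y\rangle\le2kB_4L/3 .$$

Let $\alpha$ be the indicator of the authentic samples among the $\hat t$ points with the smallest scores under $X_s$. Then $w(\alpha)\le\varepsilon:=1-(\hat t-\rho n)/t$. By the choice of $X^*$, and because $\hat t\le t$,
$$\langle S_\alpha,X_s\rangle\le\tfrac{\hat t}t\,\overline V_{\hat t}(X_s)\le\tfrac{\hat t}t\,\overline V_{\hat t}(X^*)\le\langle S,X^*\rangle .$$

Apply Lemma 2 with $V=\mathcal V^-(1-\varepsilon)-\epsilon_0/3$. Since $V+q(\varepsilon-2w(\alpha))\ge V-q\varepsilon\ge2V-1$ and $\Pi\preceq X_s+Y$,
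$$(2V-1)H-k\zeta/3\le\langle S_\alpha,\Pi\rangle\le\langle S,X^*+Y\rangle\le H-D(X^*)+\sqrt kB_2a^2+2k+2kB_4L/3 .$$
Rearranging gives
$$D(X^*)\le2k\big(1-\mathcal V^-(1-\varepsilon)\big)a^2+\sqrt kB_2a^2+2k+kL(\epsilon_0+2B_4/3).$$
The last term is at most $kLB_4\le kB_4a^2+k$. Lemma 1 completes the proof. $\square$

## Appendix D. Proof of Proposition 1

Fix an integer $m\ge10$ with $\gamma(m+5)/(m-3)<2$, and let $n=p\to\infty$ along multiples of $m$. Take $d=2$, $k=\beta=1$ and $\mu=\eta=0$. The solver maximizes exactly over $\{e_1e_1^\top,e_2e_2^\top\}$, breaking ties in favor of $e_2e_2^\top$. It is also workable for every $\eta>0$, and a sufficiently small positive $\eta$ does not affect the argument.

Let
$$Ax=n\big(\pm\sqrt{U_1},\pm\sqrt{U_2},0,\dots,0\big)$$
with independent fair signs. Here $(U_1,U_2)=(m^3,m^2)$ with probability $m^{-2}$, which we call a rare sample, and $(U_1,U_2)=(1,2)$ otherwise, a typical sample. The normalized signal $x$ is bounded, and its law does not depend on $n$. It also meets the additional assumption $\Pr(v^\top x=0)<1/2$ of Yang & Xu. Since $m\le\mathbb EU_1\le m+1$ and $\mathbb EU_2\le3$, we have $\Pi=e_1e_1^\top$ and $a^2/\delta\le m/(m-3)$. Place a fraction $\rho=2/m$ of outliers at $nm\,e_2$.

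The following holds with probability tending to one. All noise entries are $o(n)$, and typical samples outnumber rare ones. At stage $0$,
$$\hat\Sigma_{22}/n^2\ge2m>m+1+o(1)\ge\hat\Sigma_{11}/n^2,$$
so $X_0=e_2e_2^\top$. The rare samples have scores within a factor $1+o(1)$ of the maximum. After one update, every rare weight is therefore at most $o(1)$ times every typical weight. This relation persists as long as $e_2e_2^\top$ is selected, because rare samples have larger scores than typical ones.

The quantity $y_{i2}^2-y_{i1}^2$ is at least $n^2/2$ on typical samples, at least $-2m^3n^2$ on rare ones, and nonnegative on outliers. The relation between the weights thus gives $\hat\Sigma_{22}\ge\hat\Sigma_{11}$. By induction, $X_s=e_2e_2^\top$ and $\|X_s-\Pi\|_F=\sqrt2$ at every stage.

On the other hand, take $\kappa=5/m$ in (2), and use $\mathcal V^-\ge0$ and the second entry of $f$. Since $R(0)\to0$ and $a\to\infty$, the right side of (2) is at most
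$$\sqrt{\gamma(m+5)/(m-3)}+o(1),$$
which is less than $\sqrt2$ for large $n$. $\square$
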